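\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sI}{\mathsf{I}}

\title{\bf Polynomial-size robust MPC for systems with well-damped LQ poles\\ using constraint tightening on a geometric time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust model predictive control (MPC) scheme is developed for stabilizable linear systems with polytopic additive disturbances and bounded polytopic constraints containing the origin in their interior. It predicts with steps of growing length, solves one quadratic program per time-step, and is recursively feasible and input-to-state stable. It is assumed that some disturbance-affine policy, with zero nominal trajectory, meets the constraints with a relative margin $\varepsilon$. Let $\tau$ be the slowest time constant and $q$ the largest quality factor of the poles of an associated linear quadratic (LQ) regulator. If the assumed policy is time-invariant, an offline tightening retains every initial state that its disturbance feedback can handle with margin $\varepsilon$, over any horizon. For fixed dimensions, margin and constraint asymmetry, this takes $O(q^2\log 2\tau)$ stages. Schemes with unit steps and a linear terminal controller can need $\Omega(\tau)$ stages even for $q=1$. With online tightening, the region of attraction contains every state that any disturbance-affine policy can handle with margin $\varepsilon$. Both programs have size polynomial in the dimensions, the asymmetry, $1/\varepsilon$, $q$ and $\log 2\tau$. A power of $q$ is shown to be unavoidable in such a bound.
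\end{abstract}

\section{INTRODUCTION}

Model predictive control (MPC) enforces hard constraints by planning ahead. When the system is subject to disturbances, the plan must leave room for future corrections. The way this room is allocated determines both the region of attraction (ROA) and the size of the online problem.

Tube MPC allocates it using a fixed state feedback \cite{Chisci,Mayne}. Fully parameterized disturbance-affine MPC (FPD) optimizes the feedback online \cite{Goulart}, which gives a larger ROA and a problem of size quadratic in the horizon $N$. Between these lie methods which optimize a time-invariant disturbance feedback offline \cite{Kuwata,Sieber22,Parsi}, online \cite{Sieber21} or asynchronously \cite{Sieber23}, or which blend several tubes \cite{Kogel}. In particular, Parsi, Anagnostaras, Iannelli and Smith \cite{Parsi} prove that their optimized constraint tightening (OCT) is recursively feasible and input-to-state stable (ISS), at the cost of a nominal MPC problem with $N$ stages. All these methods spend one stage on each predicted time-step. A large ROA can then require $N$ proportional to the slowest time constant, which may be exponential in the number of digits of the model.

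Coarser predictions are a familiar remedy. They include move blocking \cite{Cagienard}, shift-invariant basis functions \cite{Muehlebach} and non-uniform grids. Exponentially growing steps are studied in \cite{Shin}, where recursive feasibility and stability are left open. The robust scheme of \cite{Brudigam} is recursively feasible, but its stability is not established. The closest precedent for the model used here is \cite{Blanchini}, where convexity transfers guarantees from an Euler model with one arbitrary step length to a continuous-time plant. As far as the author is aware, none of these works gives a polynomial bound on the problem size needed to retain the robust ROA of arbitrarily long horizons.

This paper proves such a bound. Propositions~\ref{P:feas} and~\ref{P:iss} extend the guarantees of \cite{Parsi} to Euler steps of different lengths. Under Assumptions~\ref{A:sys} and~\ref{A:margin} below (stabilizability, bounded constraints and a margin $\varepsilon$ at the origin), the following results are then obtained.
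\begin{itemize}
\item The ROA of any OCT design with margin $\varepsilon$ and any horizon is retained by a problem of nominal form. Its number of stages is logarithmic in the slowest time constant $\tau$ of an associated LQ regulator (Theorem~\ref{T:off}).
\item One quadratic program (QP) retains the ROA of FPD with margin $\varepsilon$ for all horizons simultaneously (Theorem~\ref{T:on}).
\end{itemize}
Both sizes are polynomial in the dimensions, the asymmetry of the constraints, $1/\varepsilon$, $\log 2\tau$ and a quality factor $q$ of the LQ poles. They depend on the system in no other way. Proposition~\ref{P:lower} shows that no QP avoids a power of $q$ in such a bound. The exponents obtained are large, and no bound on the closed-loop cost is claimed.

\paragraph*{Notation}
Vector inequalities and maxima are taken row by row, and a scalar in such an inequality stands for a constant vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The constants hidden in $\lesssim$ and $O(\cdot)$ are absolute. Superscripts $x$ and $v$ select the corresponding block rows of a matrix. The \emph{diagonal sums} of an array $\psi(j,i)$, $j\ge1$, $i\ge0$, are $\psi^\Sigma(k)=\sum_{j+i=k}\psi(j,i)$ for $k\ge0$.

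\section{BACKGROUND}

\subsection{Problem formulation}
Consider the system and constraints
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad (x_k,u_k)\in\mathbb{C}=\{(x,u)\mid Fx+Gu\le1\},
\end{equation}
with measured state $x_k\in\mathbb{R}^{n_x}$ and $w_k\in\mathbb{W}$. The matrix $H=[F\ G]$ has $n_c$ rows. The stage cost is $\ell(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$.

\begin{Assumption}\label{A:sys}
The pair $(A,B)$ is stabilizable, $\mathbb{C}$ is bounded, and $\mathbb{W}$ is a bounded polytope, given by inequalities, with $0\in\mathbb{W}$.
\end{Assumption}

The asymmetry of the constraints is $\kappa=\max_{z\in\mathbb{C}}\|Hz\|_\infty\ge1$. It equals one if $\mathbb{C}=-\mathbb{C}$.

Since $H$ has full column rank, the unconstrained LQ problem with stage cost $\|Fx+Gu\|^2$ has a stabilizing optimal gain $K$ and a cost matrix $\Pi\succ0$. With $A_K=A+BK$ and $C=F+GK$, they satisfy
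\begin{equation}\label{ric}
A_K^T\Pi A_K+C^TC=\Pi,\qquad A_K^T\Pi B+C^TG=0.
\end{equation}
In terms of the eigenvalues $\lambda_l$ of $A_K$, define
\[
\tau=\max_l\frac1{1-|\lambda_l|},\qquad q=\max_l\frac{|1-\lambda_l|}{1-|\lambda_l|}\in[1,2\tau].
\]
For a slow pole $\lambda=e^{s}$, the second ratio is close to $|s|/|\mathrm{Re}\,s|$, the inverse damping ratio. Thus $q$ measures oscillation, and stays small for well-damped poles however slow or widely separated they are.

\subsection{Existing methodologies}
The methods to be compared can be described without fixing a horizon. A sequence $z(k)=(x(k),u(k))$, $k\ge0$, is called a \emph{nominal trajectory} if $x(k+1)=Ax(k)+Bu(k)$.

\begin{Definition}[Affine policies]
An affine policy $(z,\Phi)$ consists of a nominal trajectory $z$ and matrices $\Phi(j,i)$, $j\ge1$, $i\ge0$, such that every $\Phi(j,\cdot)w$ is a nominal trajectory starting at $B_ww$. It is $\varepsilon$-admissible if
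\[
z(k)+\textstyle\sum_{j=1}^k\Phi(j,k-j)w_{j-1}\in(1-\varepsilon)\mathbb{C}
\]
for all $k\ge0$ and all disturbances in $\mathbb{W}$. The initial states $x(0)$ of such policies form the set $\mathcal{X}_\varepsilon$, and those attainable with a given $\Phi$ form $\mathcal{X}_\varepsilon(\Phi)$. The response $\Phi$ is stationary if it does not depend on $j$.
\end{Definition}

Suppose that the existing methods are designed for the constraint set $(1-\varepsilon)\mathbb{C}$, and continue their predictions with the linear terminal controller. The feasible set of FPD is then contained in $\mathcal{X}_\varepsilon$, for every horizon. The feasible sets of \cite{Chisci} and of OCT are contained in $\mathcal{X}_\varepsilon(\Phi)$ for a stationary $\Phi$ such that $(0,\Phi)$ is $\varepsilon$-admissible. Each of these designs therefore provides a policy of the following kind.

\begin{Assumption}\label{A:margin}
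For a given $\varepsilon\in(0,1)$, there is an $\varepsilon$-admissible policy $(0,\Phi^0)$.
\end{Assumption}

\begin{Remark}\label{R:scale}
A margin in the constraints can be exchanged for a scaling of the ROA. If Assumption~\ref{A:margin} holds with margin $\varepsilon_0$, convex combinations of policies give $(1-\theta)\mathcal{X}_0\subseteq\mathcal{X}_{\theta\varepsilon_0}$ for every $\theta\in(0,1)$.
\end{Remark}

\section{Design of the constraint tightening}

\subsection{Predictions on a non-uniform grid}
Fix real step lengths $h_i\ge1$, and let $s_0=0$ and $s_{i+1}=s_i+h_i$. The prediction model receives an auxiliary input $v\in[-1,1]^{n_x}$ through a square matrix $E$. This input cannot be applied to the plant, so its absence is treated as a further disturbance. For $\hat z=(x,u,v)$ and $d=(w,v)\in\mathbb{D}=\mathbb{W}\times[-1,1]^{n_x}$, write
\[
\mathbf{A}\hat z=Ax+Bu+Ev,\qquad \mathbf{H}\hat z=(Fx+Gu,\,v,\,-v),\qquad \mathbf{B}d=B_ww-Ev.
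\]
Given $L\ge1$ and a terminal gain $K_f$, a \emph{plan} is a sequence $\hat z_i=(\hat x_i,\hat u_i,v_i)$, $0\le i\le L$, with
\begin{equation}\label{plan}
\hat x_{i+1}=\hat x_i+h_i(\mathbf{A}\hat z_i-\hat x_i)\quad(i<L),\qquad \hat u_L=K_f\hat x_L,\quad v_L=0.
\end{equation}

\subsection{Terminal sets and tightened constraints}
Let $A_f=A+BK_f$. The terminal ingredients are a bounded polytope $\mathcal{X}_T\ni0$, a vector $t_T\ge0$ and a matrix $P\succeq0$ such that, for all $x\in\mathcal{X}_T$,
\begin{equation}\label{term}
\mathbf{H}(x,K_fx,0)+t_T\le1,\qquad \ell(x,K_fx)+x^TA_f^TPA_fx\le x^TPx.
\end{equation}
The \emph{trivial} choice $\mathcal{X}_T=\{0\}$, $t_T=1$, $K_f=0$, $P=0$ will suffice for both theorems.

The response to a disturbance may depend on when that disturbance arrives. Arrival times are represented on the same grid, by an index $0\le a\le L'$. For arrays indexed by $(a,i)$, define
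\[
(\mathcal{S}t)_{a,i}=\begin{cases}t_{a,i}+(t_{a+1,i}-t_{a,i})/h_a,&a<L',\\ t_{a,i},&a=L',\end{cases}
\qquad
(\mathcal{D}t)_{a,i}=\frac{t_{a,i+1}-t_{a,i}}{h_i}-(\mathcal{S}t-t)_{a,i}.
\]

\begin{Definition}[Designs]
A design consists of matrices $\hat\Phi_{a,i}$ and vectors $t_{a,i}$, $0\le a\le L'$, $0\le i\le L$. For every $a$ and $d$, the sequence $\hat\Phi_{a,\cdot}d$ must be a plan starting at $\mathbf{B}d$, and
\begin{subequations}\label{des}
\begin{gather}
(\mathcal{D}t)_{a,i}\ge\max_{d\in\mathbb{D}}\mathbf{H}\hat\Phi_{a,i}d\quad(i<L),\qquad t\ge0,\label{des1}\\
t_{a,L}=t_T,\qquad A_f\mathcal{X}_T\oplus\hat\Phi^x_{a,L}\mathbb{D}\subseteq\mathcal{X}_T,\label{des2}\\
\textstyle\sum_{i<L}h_i\max_{\|v\|_\infty\le1}\|\hat\Phi^v_{a,i}(0,v)\|_\infty\le\frac12.\label{des3}
\end{gather}
\end{subequations}
\end{Definition}

As in \cite{Goulart,Parsi}, linear programming duality turns \eqref{des} into linear constraints. Their number is $L(L'+1)$ times a polynomial in the dimensions of the data.

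\section{Robust MPC controller}

\subsection{Receding horizon control}
Let $\mathcal{J}(\hat z)=\sum_{i<L}h_i\ell(\hat x_i,\hat u_i)+\hat x_L^TP\hat x_L$. Choose $\mu\ge2\bar{\mathcal{J}}$, where $\bar{\mathcal{J}}=s_L\max_{\mathbb{C}}\ell+\max_{\mathcal{X}_T}x^TPx$. At the measured state $x$, the controller solves
\begin{equation}\label{qp}
\begin{split}
V(x)=\min\ \ &\mathcal{J}(\hat z)+\mu\textstyle\sum_{i<L}h_i\|v_i\|_\infty\\
\text{s.t.}\ \ &\eqref{plan},\quad \hat x_0=x,\quad \mathbf{H}\hat z_i+t_{0,i}\le1\ \ (i<L),\quad \hat x_L\in\mathcal{X}_T,
\end{split}
\end{equation}
and applies the optimal $\hat u_0$, which is unique by strict convexity. Two variants are considered.
\begin{itemize}
\item With \emph{offline tightening}, $L'=0$ and a design is fixed in advance. Then \eqref{qp} is a nominal MPC problem with $L$ stages and $n_x+1$ additional variables per stage.
\item With \emph{online tightening}, the design is also a decision variable.
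\end{itemize}
Both variants are convex QPs. The set of states at which \eqref{qp} is feasible is denoted by $X$. OCT is the offline variant with $h_i=1$, $E=0$ and all auxiliary blocks of the design set to zero.

\subsection{Closed-loop properties}

\begin{Proposition}[Recursive feasibility]\label{P:feas}
Let Assumption~\ref{A:sys} hold. In either variant, if $x_0\in X$, then the closed loop satisfies $x_k\in X$ and $(x_k,u_k)\in\mathbb{C}$ for all $k$ and all disturbances in $\mathbb{W}$.
\end{Proposition}
\begin{proof}
Let $\hat z$ be feasible at $x$ with the design $(\hat\Phi,t)$. Since $t\ge0$, one has $(x,\hat u_0)\in\mathbb{C}$ and $\|v_0\|_\infty\le1$. Define
\[
\tilde z_i=\hat z_i+(\hat z_{i+1}-\hat z_i)/h_i\quad(i<L),\qquad \tilde z_L=(A_f\hat x_L,K_fA_f\hat x_L,0).
\]
By \eqref{plan}, $\tilde x_i=\mathbf{A}\hat z_i$ for all $i\le L$. Hence $\tilde x_i+h_i(\mathbf{A}\tilde z_i-\tilde x_i)=\mathbf{A}\hat z_{i+1}=\tilde x_{i+1}$, so $\tilde z$ is a plan.

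The operator $\mathcal{S}$ forms convex combinations in $a$ and commutes with $\mathcal{D}$. Therefore $(\mathcal{S}\hat\Phi,\mathcal{S}t)$ is a design, and it is the original design if $L'=0$. For any $d\in\mathbb{D}$, consider the plan
\begin{equation}\label{cand}
\hat z^+(d)=\tilde z+\hat\Phi_{0,\cdot}d.
\end{equation}
The inequality $\mathbf{H}\hat z_i+t_{0,i}\le1$ also holds at $i=L$, by \eqref{term}. Using \eqref{des1}, for $i<L$,
\[
\mathbf{H}\hat z_i^+(d)\le1-t_{0,i}-\frac{t_{0,i+1}-t_{0,i}}{h_i}+(\mathcal{D}t)_{0,i}=1-(\mathcal{S}t)_{0,i}.
\]
The terminal constraint follows from \eqref{des2}. Thus \eqref{cand} is feasible at $\mathbf{A}\hat z_0+\mathbf{B}d$. For $d=(w,v_0)$, this is the successor state $Ax+B\hat u_0+B_ww$.
\end{proof}

\begin{Proposition}[Input-to-state stability]\label{P:iss}
Let Assumption~\ref{A:sys} hold, and let the zero plan be feasible at $x=0$. In either variant, the closed loop is ISS on $X$ with respect to $w$.
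\end{Proposition}
\begin{proof}
The feasible plans, with $\hat x_0$ left free, form a bounded polytope. By Hoffman's bound \cite{Hoffman}, its slice at $\hat x_0=x$ is Lipschitz in $x\in X$ for the Hausdorff distance. Hence $V$ is Lipschitz on $X$, with some constant $L_V$. Since $V(0)=0$, it follows that $x^TQx\le V(x)\le L_V\|x\|$.

Let $\hat z$ be optimal at $x$ and put $\theta=\|v_0\|_\infty$. Convexity gives $h_i\ell(\tilde x_i,\tilde u_i)\le(h_i-1)\ell(\hat x_i,\hat u_i)+\ell(\hat x_{i+1},\hat u_{i+1})$, and likewise for $\|\tilde v_i\|_\infty$. Summing and using \eqref{term},
\[
\mathcal{J}(\tilde z)\le\mathcal{J}(\hat z)-\ell(x,\hat u_0),\qquad \textstyle\sum_ih_i\|\tilde v_i\|_\infty\le\sum_ih_i\|v_i\|_\infty-\theta.
\]
For $w=0$ the candidate is $\hat z^+(0,v_0)$, which equals $\tilde z$ if $\theta=0$. If $\theta>0$, it equals $(1-\theta)\tilde z+\theta\hat z^+(0,v_0/\theta)$, and the last plan is feasible at its own initial state. In both cases its quadratic cost is at most $\mathcal{J}(\tilde z)+\theta\bar{\mathcal{J}}$. By \eqref{des3}, its penalty exceeds that of $\tilde z$ by at most $\mu\theta/2$. As $\mu\ge2\bar{\mathcal{J}}$, this proves $V(Ax+B\hat u_0)\le V(x)-x^TQx$. Consequently
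\[
V(Ax+B\hat u_0+B_ww)\le V(x)-x^TQx+L_V\|B_ww\|.
\]
So $V$ is an ISS Lyapunov function on the robustly invariant set $X$, which implies ISS \cite[Lemma 3.5]{Jiang}.
\end{proof}

\section{Region of attraction}

A policy with a long horizon will be compressed by running it at a random speed close to one and averaging. The average is smooth enough to be sampled on a geometric grid. The change of speed causes an error proportional to the velocity of the state, and this error is absorbed by the auxiliary input.

\subsection{Velocity bounds and the auxiliary input}
Let $Y_j=C_0A_0^jB_0$, with $A_0$ Schur stable of order $m$, and let $\sigma_1,\dots,\sigma_m$ be the singular values of the Hankel matrix $[Y_{j+l}]_{j,l\ge0}$. The following facts are standard (see \cite{BoydDoyle}):
\begin{equation}\label{hankel}
\sum_j\|Y_j\|\le2\sum_l\sigma_l,\qquad \sigma_l\le\sup_{|\zeta|=1}\Big\|\sum_jY_j\zeta^j\Big\|,\qquad \sum_l\sigma_l^2=\sum_j(j+1)\|Y_j\|_F^2.
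\end{equation}
For matrix-valued $Y_j$, the first follows in a balanced realization from $\|Y_{j+l}\|\le\|C_0A_0^j\|_F\|A_0^lB_0\|_F$, with $l\in\{j,j+1\}$, and the Cauchy--Schwarz inequality.

Define the norm $\|x\|_*=\sum_{j\ge0}\|CA_K^jx\|$, and let $\Pi_2$ solve $\Pi_2=A_K^T\Pi_2A_K+\Pi$. Then $x^T\Pi_2x=\sum_j(j+1)\|CA_K^jx\|^2$. By \eqref{hankel}, $\|x\|_*\le2\sqrt{n_x}\|\Pi_2^{1/2}x\|$ and $\|\Pi_2^{1/2}x\|\le\sqrt{n_x}\|x\|_*$. From now on, let
\[
E=\frac{\varepsilon}{8n_x^{3/2}}\,\Pi_2^{-1/2}.
\]
Each column of $E$ has $\|\cdot\|_*$-norm at most $\varepsilon/(4n_x)$, and therefore
\begin{equation}\label{E}
\sum_{j\ge0}\max_{\|v\|_\infty\le1}\|CA_K^jEv\|\le\frac\varepsilon4,\qquad \|E^{-1}x\|_\infty\le\frac{8n_x^2}{\varepsilon}\|x\|_*.
\end{equation}

\begin{Lemma}[Velocity bound]\label{L:vel}
Under Assumption~\ref{A:sys}, there are numbers $g_l\ge0$ with $\sum_lg_l\lesssim n_x^3q$ such that every bounded nominal trajectory satisfies
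\[
\|x(k+1)-x(k)\|_*+\tau^{-1}\|x(k)\|_*\le\textstyle\sum_{l\ge0}g_l\|Hz(k+l)\|.
\]
\end{Lemma}
\begin{proof}
Choose coordinates in which $\Pi=I$, and let $y(k)=Hz(k)$. From \eqref{ric}, $C^Ty(k)=x(k)-A_K^Tx(k+1)$. Since the trajectory is bounded,
\begin{equation}\label{future}
x(k)=\textstyle\sum_{l\ge0}(A_K^T)^lC^Ty(k+l).
\end{equation}
By \eqref{ric}, there is an orthogonal matrix $\left[\begin{smallmatrix}A_K&\bar B\\ C&\bar D\end{smallmatrix}\right]$. Put $Y_j=CA_K^j\bar B$ and $Y(\zeta)=\sum_jY_j\zeta^j$. For $|\zeta|=1$ the matrix $\bar D+\zeta Y(\zeta)$ is unitary, so $\|Y(\zeta)\|\le2$.

With $Z=(I-\zeta A_K)^{-1}$, one has $Y'=CZA_KZ\bar B$ and $\|A_K\|\le1$. The identities $C^TC=I-A_K^TA_K$, $\bar B\bar B^T=I-A_KA_K^T$ and $\zeta A_KZ=Z-I$ give
\[
\|Y'(\zeta)\|\le\|CZ\|_F\|Z\bar B\|_F=\operatorname{tr}(Z+Z^*-I)=\sum_l\frac{1-|\lambda_l|^2}{|1-\zeta\lambda_l|^2}\le\sum_l\frac2{|1-\zeta\lambda_l|}.
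\]
Moreover, $|1-\zeta|\le|1-\zeta\lambda_l|+|1-\lambda_l|\le2q|1-\zeta\lambda_l|$. Thus $\|Y'\|\le2n_x\tau$ and $\|(1-\zeta)Y'\|\le4n_xq$ on the unit circle.

The sequences $(j+1)(Y_{j+1}-Y_j)$ and $(j+1)Y_j$ have realizations of order $2n_x$. Their generating functions are $(1-\zeta)Y'-Y$ and $Y+\zeta Y'$. By \eqref{hankel},
\begin{equation}\label{sums}
\sum_j\|Y_j\|\le4n_x,\qquad \sum_j(j+1)\|Y_{j+1}-Y_j\|\lesssim n_x^2q,\qquad \sum_j(j+1)\|Y_j\|\lesssim n_x^2\tau.
\end{equation}
Since $I=\sum_mA_K^m\bar B\bar B^T(A_K^T)^m$, every vector $\xi$ satisfies $\|\xi\|_*\le4n_x\sum_m\|\bar B^T(A_K^T)^m\xi\|$. Applying this to \eqref{future} and to its difference in $k$ yields
\begin{align*}
\|x(k)\|_*&\le4n_x\sum_{l,m\ge0}\|Y_{l+m}\|\,\|y(k+l)\|,\\
\|x(k+1)-x(k)\|_*&\le16n_x^2\|y(k)\|+4n_x\sum_{l,m\ge0}\|Y_{l+m+1}-Y_{l+m}\|\,\|y(k+l+1)\|.
\end{align*}
The coefficients are summed using \eqref{sums}.
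\end{proof}

Next, the policy is cut off after a finite time. Fix $\eta\in(0,1/4]$, and put
\[
T=\lceil\tau/\eta\rceil,\qquad M=n_cn_x^3\kappa q.
\]
For an arbitrary sequence $z=(x,u)$, define its defect $\varrho(k)=x(k+1)-Ax(k)-Bu(k)$ and
\[
e[z](k)=\|Hz(k)\|+\|x(k+1)-x(k)\|_*+\eta^{-1}\|\varrho(k)\|_*.
\]

\begin{Lemma}[Truncation]\label{L:cut}
Let Assumptions~\ref{A:sys} and~\ref{A:margin} hold, and let $(z,\Phi)$ be $\varepsilon$-admissible. There are vectors $\bar z(k)$ and matrices $\bar\Phi(j,i)$, acting on $d=(w,v)$, with the following properties.
\begin{enumerate}
\item[(a)] $\bar x(0)=x(0)$ and $\bar\Phi^x(j,0)=\mathbf{B}$. Also $\bar z(i)=0$ and $\bar\Phi(j,i)=0$ for $i\ge T$.
\item[(b)] The array $\delta(j,i)=\max_{d\in\mathbb{D}}H\bar\Phi(j,i)d\ge0$ satisfies $H\bar z(k)+\delta^\Sigma(k)\le1-3\varepsilon/4$ and $\delta^\Sigma(k)\le2\kappa$.
\item[(c)] $e[\bar z](k)\lesssim M$, and the array $e(j,i)=\max_{d\in\mathbb{D}}e[\bar\Phi(j,\cdot)d](i)$ satisfies $e^\Sigma(k)\lesssim M$.
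\end{enumerate}
If $\Phi=\Phi^0$ is stationary, then $\bar\Phi$ is stationary and independent of $z$.
\end{Lemma}
\begin{proof}
Extend both $\Phi$ and $\Phi^0$ to $d=(w,v)$ by adding the response $-(A_K^iEv,KA_K^iEv)$. By \eqref{E}, both extended policies keep the system in $(1-3\varepsilon/4)\mathbb{C}$ for all disturbances in $\mathbb{D}$. With $\chi(k)=\max\{0,1-k/T\}$, set
\[
\bar z(k)=\chi(k)z(k),\qquad \bar\Phi(j,i)=\chi(i)\big[\chi(j+i)\Phi(j,i)+(1-\chi(j+i))\Phi^0(j,i)\big].
\]
Property (a) and the last assertion are immediate. For (b), combine the robust constraints of the two policies at time $k$ with weights $\chi(k)$ and $1-\chi(k)$. The factor $\chi(i)$ only decreases the maxima, which are non-negative because $0\in\mathbb{D}$. The bound $2\kappa$ follows from $H\bar z\ge-\kappa$.

For (c), note that $\sum_j\Phi(j,k-j)d_j\in\mathbb{C}-\mathbb{C}$ for all $d_j\in\mathbb{D}$. In particular, each response to a $d\in\mathbb{D}$ is bounded. Maximizing each row of $H$ with both signs gives $\sum_j\max_d\|H\Phi(j,k-j)d\|\le4n_c\kappa$. By Lemma~\ref{L:vel}, the array
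\[
\max_{d\in\mathbb{D}}\big(\|(\Phi^x(j,i+1)-\Phi^x(j,i))d\|_*+\tau^{-1}\|\Phi^x(j,i)d\|_*\big)
\]
has diagonal sums $O(M)$. The same holds for $\Phi^0$, and the corresponding quantity for $z$ is $O(M)$ at every time. Multiplying a nominal trajectory by weights $c(i)\in[0,1]$ produces the defect $(c(i+1)-c(i))x(i+1)$. The new state increment is this defect plus $c(i)(x(i+1)-x(i))$. The weights used above change by at most $2\eta/\tau$ per step, which proves (c).
\end{proof}

\subsection{Offline tightening}

\begin{Theorem}\label{T:off}
Let Assumptions~\ref{A:sys} and~\ref{A:margin} hold with a stationary $\Phi^0$. There are a grid with
\[
L\lesssim\big(n_cn_x^5\kappa q/\varepsilon\big)^2\ln(2\tau)
\]
stages and an offline design, with trivial terminal ingredients, such that $X\supseteq\mathcal{X}_\varepsilon(\Phi^0)$. The resulting controller is recursively feasible, satisfies the constraints and is ISS on $X$.
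\end{Theorem}
\begin{proof}
Let $\eta=c\varepsilon/(n_x^2M)$, where $c>0$ is a small absolute constant. Take $h_i=\max\{1,\eta^2s_i\}$, and let $L$ be the first index with $s_L\ge T$. Then $L\lesssim\eta^{-2}\ln(2\tau)$. Sequences are extended to real arguments by linear interpolation. Let $\alpha$ be uniform on $[1,1+\eta]$, and write $\av{y}_i=\Ex\,y(\alpha s_i)$.

\emph{Averaging error.} Define
\[
R_i[y]=\frac{\av{y}_{i+1}-\av{y}_i}{h_i}-\Ex\big[y(\alpha s_i+1)-y(\alpha s_i)\big]=\int k_i(s)y'(s)\,ds,
\]
where $k_i(s)=\Pr(\alpha s_i<s<\alpha s_{i+1})/h_i-\Pr(\alpha s_i<s<\alpha s_i+1)$. It is claimed that, for all $i$ and $m$,
\begin{equation}\label{kernel}
\int|k_i|\lesssim\eta,\qquad \sum_ih_i\int_m^{m+1}|k_i|\lesssim\eta.
\end{equation}
If $h_i=1$, then $k_i(s)$ is the probability that $s\in(\alpha s_i+1,\alpha s_i+\alpha)$. These intervals have length at most $\eta$ and left endpoints at least one apart. This gives both bounds for such indices.

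If $h_i=\eta^2s_i>1$, then $\alpha s_i$ has density $1/(\eta s_i)$ on its range. On $[s_{i+1},(1+\eta)s_i]$ one has $k_i(s)=(s/s_{i+1}-1)/(\eta s_i)$, so $h_i|k_i|\le\eta^2$. Any point lies in $O(1/\eta)$ of these intervals. The rest of the support is contained in $[s_i,s_{i+1}]$ and $(1+\eta)[s_i,s_{i+1}]$, where $h_i|k_i|\le2\eta$. Within each of these two families, the intervals do not overlap. This proves \eqref{kernel}.

If $\psi\ge0$ is a stationary array, then $\psi^\Sigma(s+1)-\psi^\Sigma(s)=\psi(s)$. Telescoping and \eqref{kernel} give
\begin{equation}\label{cum}
\sum_{l<i}h_l\av{\psi}_l=\av{\psi^\Sigma}_i-\sum_{l<i}h_lR_l[\psi^\Sigma]\le\av{\psi^\Sigma}_i+O(\eta)\sup_k\psi^\Sigma(k).
\end{equation}

\emph{Plan and design.} Let $(z,\Phi^0)$ be $\varepsilon$-admissible and apply Lemma~\ref{L:cut}. Put $(\hat x_i,\hat u_i)=\av{\bar z}_i$, so that $\hat x_0=x(0)$ and $(\hat x_L,\hat u_L)=0$. Equation \eqref{plan} holds with $Ev_i=R_i[\bar x]+\av{\varrho}_i$, where $\varrho$ is the defect of $\bar z$. Apply the same linear construction to $\bar\Phi$ to obtain $\hat\Phi_{0,i}$, which is independent of $z$. Lemma~\ref{L:cut}(c), together with \eqref{E}, \eqref{kernel} and \eqref{cum} for $\psi=e$, gives
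\[
\max_i\|v_i\|_\infty+\sum_{i<L}h_i\max_{d\in\mathbb{D}}\|\hat\Phi^v_{0,i}d\|_\infty\lesssim\frac{n_x^2\eta M}{\varepsilon}=c.
\]
For small $c$, the left side is at most $1/2$. In particular, \eqref{des3} holds.

Set $t_{0,i}=\sum_{l<i}h_l\max_d\mathbf{H}\hat\Phi_{0,l}d$, which satisfies \eqref{des1}. Its auxiliary rows are at most $1/2$. In the stationary case $\delta^\Sigma$ is non-decreasing, so Lemma~\ref{L:cut}(a,b) gives $\delta^\Sigma\le1-3\varepsilon/4$. By \eqref{cum}, the first $n_c$ rows of $t_{0,i}$ are at most $\av{\delta^\Sigma}_i+O(\eta)$. Averaging Lemma~\ref{L:cut}(b) now shows that $\mathbf{H}\hat z_i+t_{0,i}\le1$ and $t_{0,i}\le1$ for all $i\le L$.

Finally, raise $t_{0,L}$ to $1$. This preserves \eqref{des1} and gives \eqref{des2}. Thus $x(0)\in X$, the zero plan is feasible at the origin, and Propositions~\ref{P:feas} and~\ref{P:iss} apply.
\end{proof}

\subsection{Online tightening}
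For general affine policies, the arrival time must be averaged as well. Let $h_i=\max\{1,\eta^8s_i\}$. Let $L$ and $L'$ be the first indices with $s_L\ge T$ and $s_{L'}\ge\eta^{-8}(1+s_L)$. Writing $\Lambda=\ln(\tau/\eta)$, one has $L<L'\lesssim\eta^{-8}\Lambda$.

The sums $\Lambda_i=\sum_{l<i}h_l/(1+s_l)$ satisfy $\Lambda_i\le2\ln(1+s_i)$, because $h_l\le1+s_l$. Hence the array $c_{a,i}=2\Lambda_i+\Lambda_{L'}-\Lambda_a$ obeys
\begin{equation}\label{corr}
0\le c_{a,i}\lesssim\Lambda,\qquad (\mathcal{D}c)_{a,i}\ge\gamma_{a,i}:=\frac1{1+s_a}+\frac1{1+s_i}.
\end{equation}

Arrays $\psi(j,i)$ are extended to $[1,\infty)\times[0,\infty)$ by cutting each unit square along the line on which $j+i$ is an integer and interpolating linearly on the two triangles. This takes convex combinations of nearby entries and commutes with integer shifts.

Let $\alpha=1+\eta\xi_1$ and $\beta=1+\eta^2\xi_2$, where $\xi_1,\xi_2$ are independent and have a fixed $C^\infty$ density supported in $[0,1]$. For $j\ge1$ and $s\ge0$, write
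\[
\sJ=\alpha\beta j,\qquad \sI=\alpha s,\qquad \sJ'=\sJ+\alpha-1,\qquad \av{\psi}(j,s)=\Ex\,\psi(\sJ,\sI).
\]
At the grid point $(a,i)$, these are evaluated with $j=1+s_a$ and $s=s_i$. The density $p$ of $(\alpha\beta,\alpha)$ is supported in $[1,2]^2$, and its derivatives of order at most two are $O(\eta^{-7})$. For $s>0$, the density of $(\sJ,\sI)$ is $p(\cdot/j,\cdot/s)/(js)$. Differentiating it gives, in any norm and for $b=0,1,2$,
\begin{equation}\label{smooth}
j^b\|\partial_j^b\av{\psi}\|+s^b\|\partial_s^b\av{\psi}\|\lesssim\frac{\eta^{-7}}{js}\int_j^{2j}\!\!\int_s^{2s}\|\psi\|.
\end{equation}

\begin{Lemma}[Transfer of tightenings]\label{L:cover}
Let $\psi\ge0$ be a scalar array with $\psi^\Sigma\le\bar\psi$. There is a grid array $t[\psi]\ge0$ such that
\[
(\mathcal{D}t[\psi])_{a,i}\ge\Ex\,\psi(\sJ',\sI)\quad(i<L),\qquad
t[\psi]_{a,i}\le\Ex\,\psi^\Sigma(\sJ+\sI-1)+O(\eta\Lambda\bar\psi)\quad(i\le L).
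\]
\end{Lemma}
\begin{proof}
Let $f(j,i)=\sum_{l<i}\psi(j+l,i-1-l)$. For integer, and hence for real, arguments,
\[
f(j,s+1)-f(j+1,s)=\psi(j,s),\qquad 0\le f(j,s)\le\psi^\Sigma(j+s-1).
\]
By the choice of triangles, $f$ is non-decreasing in $s$ along every line on which $j+s$ is constant. Write
\[
\av{f}(j,s+1)-\av{f}(j+1,s)=\Ex\big[f(\sJ,\sI+\alpha)-f(\sJ+\alpha,\sI)\big]+\Ex\big[f(\sJ+\alpha,\sI)-f(\sJ+\alpha\beta,\sI)\big].
\]
By monotonicity, the first bracket is at least $f(\sJ',\sI+1)-f(\sJ'+1,\sI)=\psi(\sJ',\sI)$.

For the second bracket, fix $\beta$, and let $y=(\beta j+1,s)$ and $\nu=1+(\beta-1)/(\beta j+1+s)$. The point $\nu\alpha y$ has the same coordinate sum as $(\sJ+\alpha\beta,\sI)$, and its second coordinate is at least $\sI$. The bracket is therefore at least $f(\alpha y)-f(\nu\alpha y)$. The total variation distance between $\alpha$ and $\nu\alpha$ is $O((\nu-1)/\eta)=O(\eta/(1+s))$. Hence
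\begin{equation}\label{unit}
\big[\av{f}(j,s+1)-\av{f}(j,s)\big]-\big[\av{f}(j+1,s)-\av{f}(j,s)\big]\ge\Ex\,\psi(\sJ',\sI)-O\Big(\frac{\eta\bar\psi}{1+s}\Big).
\end{equation}

Put $\hat f_{a,i}=\av{f}(1+s_a,s_i)$, and replace the two unit differences in \eqref{unit} by those in $\mathcal{D}\hat f$. A step of length one causes no error. If $h_i>1$, the error in $s$ is $O(h_i\eta^{-7}\bar\psi/s_i^2)=O(\eta\bar\psi/s_i)$ by \eqref{smooth}. Likewise, the error in $j$ is $O(\eta\bar\psi/(1+s_a))$ for $a<L'$. At $a=L'$ the difference in $j$ is omitted, and it is $O(\eta^{-7}\bar\psi/s_{L'})=O(\eta\bar\psi/(1+s_i))$. At $s=0$ there is no error in $j$, since $f(j,0)=0$. Thus
\[
(\mathcal{D}\hat f)_{a,i}\ge\Ex\,\psi(\sJ',\sI)-C_1\eta\bar\psi\gamma_{a,i}
\]
for an absolute constant $C_1$. By \eqref{corr}, $t[\psi]_{a,i}=\hat f_{a,i}+C_1\eta\bar\psi c_{a,i}$ has both properties.
\end{proof}

\begin{Theorem}\label{T:on}
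Let Assumptions~\ref{A:sys} and~\ref{A:margin} hold, and put $\Gamma=n_cn_x^5\kappa q\ln(2\tau)/\varepsilon$. There is a grid with $L<L'\lesssim\Gamma^{10}$ such that online tightening, with trivial terminal ingredients, gives $X\supseteq\mathcal{X}_\varepsilon$. The resulting controller is recursively feasible, satisfies the constraints and is ISS on $X$.
\end{Theorem}
\begin{proof}
Use the grid above, with $\eta$ chosen so that $n_x^2\eta M\Lambda/\varepsilon$ is below a small absolute constant. This is possible with $1/\eta\lesssim\Gamma\ln(2\Gamma)$, which gives $L'\lesssim\Gamma^{10}$. Let $(z,\Phi)$ be $\varepsilon$-admissible and apply Lemma~\ref{L:cut}.

Let $e^+(j,i)$ be the sum of $e$ over all lattice points within max-distance $4$ of $(j,i)$. Its diagonal sums are $O(M)$. After interpolation, $e^+(\sJ',\sI)$ bounds $e$ at every lattice point within distance $3$ of $(\sJ',\sI)$.

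Define the state and input blocks of $\hat\Phi_{a,i}$ as $\av{\bar\Phi}(1+s_a,s_i)$, and set $(\hat x_i,\hat u_i)=\Ex\,\bar z(\alpha s_i)$. The auxiliary blocks are determined by \eqref{plan}. By Lemma~\ref{L:cut}(a), these plans have the required initial states and vanish at $i=L$.

\emph{Auxiliary rows.} Fix $j=1+s_a$ and $d\in\mathbb{D}$. Let $\phi=\bar\Phi^xd$, let $\varrho$ be the array of defects of $\bar\Phi d$, and put $\varphi(s)=\av{\phi}(j,s)$. With $s=s_i$ and $h=h_i$, equation \eqref{plan} reads
\begin{equation}\label{three}
E\hat\Phi^v_{a,i}d=\Big[\frac{\varphi(s+h)-\varphi(s)}h-\big(\varphi(s+1)-\varphi(s)\big)\Big]+\Ex\big[\phi(\sJ,\sI+\alpha)-\phi(\sJ,\sI+1)+\varrho(\sJ,\sI)\big].
\end{equation}
On each triangle, $\partial_2\phi$ is a state increment at a nearby lattice point. Since $\alpha-1\le\eta$, the expectation in \eqref{three} has $\|\cdot\|_*$-norm at most $2\eta\,\Ex\,e^+(\sJ',\sI)$.

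The first bracket vanishes if $h=1$. Otherwise $s>1$, and its norm is at most $h\sup_{[s,s+h]}\|\varphi''\|_*$. The rectangle in \eqref{smooth} meets $O(j+s)$ lattice diagonals, so the integral of $\|\partial_2\phi\|_*$ over it is $O(M(j+s))$. Applying \eqref{smooth} to $\varphi'(s)=s^{-1}\Ex[\sI\,\partial_2\phi(\sJ,\sI)]$ gives
\[
\|\varphi''(s)\|_*\lesssim\eta^{-7}s^{-1}M(1/j+1/s).
\]
The first bracket is therefore $O(\eta M\gamma_{a,i})$. By \eqref{E}, there is an absolute constant $C_2$ with
\[
\max_{d\in\mathbb{D}}\|\hat\Phi^v_{a,i}d\|_\infty\le\frac{C_2n_x^2\eta}{\varepsilon}\big(\Ex\,e^+(\sJ',\sI)+M\gamma_{a,i}\big)\le(\mathcal{D}t^v)_{a,i},
\qquad
t^v_{a,i}:=\frac{C_2n_x^2\eta}{\varepsilon}\big(t[e^+]_{a,i}+Mc_{a,i}\big).
\]
Use $t^v$ for all auxiliary rows. By Lemma~\ref{L:cover} and \eqref{corr}, $t^v\lesssim n_x^2\eta M\Lambda/\varepsilon$, so $t^v\le1/2$. At $a=L'$, multiplying by $h_i$ and summing over $i$ gives \eqref{des3}. The response to $(0,v)$ is the same for all $a$, so \eqref{des3} holds throughout.

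Identity \eqref{three} also applies to $\bar z$, viewed as an array independent of $j$. The pointwise bound $e[\bar z]\lesssim M$ then gives $\|v_i\|_\infty\lesssim n_x^2\eta M/\varepsilon$, so $\|v_i\|_\infty\le1/2$. The auxiliary constraints in \eqref{qp} follow.

\emph{State and input rows.} Fix a row of $H$, and let $\delta$ denote the corresponding scalar array. Since $0\le\delta\le e$ and $|\sJ'-\sJ|\le\eta$, this row of $\max_d\mathbf{H}\hat\Phi_{a,i}d$ is at most
\[
\Ex\,\delta(\sJ,\sI)\le\Ex\,(\delta+\eta e^+)(\sJ',\sI).
\]
Take $t=t[\delta+\eta e^+]$ for this row. By Lemma~\ref{L:cover}, it satisfies \eqref{des1} and
\begin{equation}\label{last}
t_{a,i}\le\Ex\,\delta^\Sigma(\sJ+\sI-1)+O(\eta M\Lambda).
\end{equation}
At $a=0$ one has $0\le\sJ-1\le2\eta$, and $\delta^\Sigma$ is $2\kappa$-Lipschitz. Hence $t_{0,i}\le\Ex\,\delta^\Sigma(\alpha s_i)+O(\eta M\Lambda)$. Averaging Lemma~\ref{L:cut}(b) gives the remaining constraints in \eqref{qp}.

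At $i=L$ one has $\sJ+\sI-1\ge T$. Then \eqref{last} and Lemma~\ref{L:cut}(a,b) give $t_{a,L}\le1$ for all $a$. Raising every row of $t_{a,L}$ to $1$ preserves \eqref{des1} and gives \eqref{des2}. Thus $x(0)\in X$. Applied to $(0,\Phi^0)$, the construction yields the zero plan, so Propositions~\ref{P:feas} and~\ref{P:iss} apply.
\end{proof}

\begin{Remark}
The policies in this proof only certify feasibility. Setting up the QP requires one Riccati equation and one Lyapunov equation, and no invariant set. By Remark~\ref{R:scale}, the choice $\varepsilon=\theta\varepsilon_0$ gives $X\supseteq(1-\theta)\mathcal{X}_0$, where $\mathcal{X}_0$ contains the ROA of FPD for the original constraints and every horizon.
\end{Remark}

\section{EXAMPLES}

Two analytical examples show the different roles of $\tau$ and $q$.

\subsection{A slow system without oscillation}
For $0<\sigma\le1/2$, consider
\[
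x^+=(1+\sigma)x+\sigma(u_1+u_2)+w,\qquad |x|\le5,\quad -3\le u_1\le1,\quad -1\le u_2\le3,\quad |w|\le\sigma/10.
\]
Here $\kappa=3$. The LQ pole $\lambda\in(0,1)$ solves $(1-\lambda)^2/\lambda=\frac{143}{125}\sigma^2/(1+\sigma)$, so $q=1$ and $\tau=\Theta(1/\sigma)$.

Let $\Phi^0$ be the response under $(u_1,u_2)=(-2x,0)$. It changes $x$ by at most $0.1$ and $u_1$ by at most $0.2$. Combining it with the constant trajectories $(x,u_1,u_2)=(3,-2.25,-0.75)$ and $(-3,0.5,2.5)$ shows that $[-3,3]\subseteq\mathcal{X}_{0.1}(\Phi^0)$. By Theorem~\ref{T:off}, $O(\log(1/\sigma))$ stages cover this interval.

Now consider OCT or FPD with any stabilizing linear terminal gain $(K_1,K_2)$. Stability requires $K_1+K_2<-1$. If $K_1<-1/2$, then $u_1\le1$ confines the terminal set to $x>-2$. Otherwise $K_2<-1/2$, and $u_2\ge-1$ confines it to $x<2$. The nominal state moves by at most $9\sigma$ per step. Covering $[-3,3]$ therefore requires $N\ge1/(9\sigma)$.

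\subsection{Lightly damped systems}
The extension complexity of a polyhedron is the least number of inequalities describing a polyhedron that projects onto it. The following theorem is due to Braun, Fiorini, Pokutta and Steurer \cite{Braun}. Fix $\rho\ge1$. If a polyhedron in $\mathbb{R}^{m\times m}$ contains $bb^T$ for every $b\in\{0,1\}^m$, and its points $Y$ satisfy
\begin{equation}\label{bfps}
\av{2\operatorname{diag}(a)-aa^T,Y}\le\rho\qquad\text{for all }a\in\{0,1\}^m,
\end{equation}
then its extension complexity is $2^{\Omega(m)}$. Here the brackets denote the trace inner product.

\begin{Proposition}\label{P:lower}
For every $m\ge2$ there is a system satisfying Assumptions~\ref{A:sys} and~\ref{A:margin}, with $\varepsilon=1/2$ and $\mathbb{W}=\{0\}$, whose dimensions and asymmetry are polynomial in $m$ and for which $q\le2\tau\lesssim4^m$. Every polyhedron $X$ with $\mathcal{X}_{1/2}\subseteq X\subseteq\mathcal{X}_0$ has extension complexity $2^{\Omega(m)}$.
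\end{Proposition}
\begin{proof}
Let $N_0=4^m$, $\omega_l=2\pi/4^l$ for $1\le l\le m$, and $D=\lceil8\ln(4m^2)\rceil$. Define $g(k)\in[0,1]^m$ by
\[
g_l(k)=\Pr\big(\mathrm{Bin}(D,\sin^2(\omega_lk/2))>D/2\big),
\]
a trigonometric polynomial of degree at most $D$ in $\omega_lk$. For $a\in\{0,1\}^m$, put $k_a=\sum_l2a_l4^{l-1}<N_0$. Modulo $2\pi$, one has $\omega_lk_a\in\pi a_l+[0,\pi/3]$. Hoeffding's inequality gives $|g_l(k_a)-a_l|\le e^{-D/8}\le1/(4m^2)$.

Take as state space the real span of the sinusoidal sequences with frequencies $j\omega_l+j'\omega_{l'}$, where $|j|,|j'|\le D$. Its dimension is polynomial in $m$. Use coordinates that are orthonormal for the mean square over the period $N_0$, and write $x[k]$ for the $k$th term of the sequence $x$. The shift $U$ is orthogonal, and $x[0]=c^Tx$ with $\|c\|^2=n_x$ by shift invariance. Set $A=2^{-1/N_0}U$, $B=\sigma I$ and $B_w=0$, with constraints
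\[
c^Tx\le1,\qquad\|x\|_\infty\le m^2,\qquad\|u\|_\infty\le1.
\]
Then $\kappa\le n_xm^2$. As $\sigma\to0$, the matrix $\Pi$ stays below the open-loop cost matrix, so $K\to0$. Fix $0<\sigma\le1/(2n_xN_0)$ small enough that $\tau\lesssim N_0$.

Map $Y\in\mathbb{R}^{m\times m}$ linearly to the state $x_Y[k]=\frac12\av{2\operatorname{diag}(g(k))-g(k)g(k)^T,Y}$. For $Y=bb^T$, this is $y-y^2/2$ with $y=b^Tg(k)\in[0,m]$, and so lies in $[-m^2/2,1/2]$. The zero input shows that $x_{bb^T}\in\mathcal{X}_{1/2}$.

Conversely, admissible inputs change $c^Tx_k$ by at most $1/2$ during $N_0$ steps. Every $x\in\mathcal{X}_0$ therefore satisfies $x[k]\le3$ for $0\le k\le N_0$. Consider the polyhedron $\{Y\in[0,1]^{m\times m}\mid x_Y\in X\}$. It contains all $bb^T$. Replacing $g(k_a)$ by $a$ changes $2x_Y[k_a]$ by at most one, so it satisfies \eqref{bfps} with $\rho=7$. Its extension complexity exceeds that of $X$ by at most $2m^2$.
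\end{proof}

For these systems, $\mathcal{X}_0$ contains every state from which the constraints can be met. Consider any QP whose constraints are jointly linear in the state and the decision variables, and whose feasibility guarantees constraint satisfaction for all time. If it is feasible on $\mathcal{X}_{1/2}$, it needs $q^{\Omega(1)}$ inequalities, although all other parameters in Theorem~\ref{T:on} are polynomial in $m$.

\section{Conclusions and Outlook}
Constraint tightening can be combined with Euler predictions of growing step length without losing recursive feasibility or ISS. For stabilizable systems with bounded constraints and a margin at the origin, this recovers the ROA of disturbance-affine MPC, up to that margin and for all horizons. The QP has size polynomial in the dimensions, the asymmetry, the inverse margin, the quality factor and the logarithm of the slowest time constant. The exponents have not been optimized, and the grids in the proofs are too fine for practical use, although Propositions~\ref{P:feas} and~\ref{P:iss} apply to any grid. Sharp exponents and bounds on the closed-loop cost remain open.

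\end{document}
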